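# Prescribed Shared Information Can Require Exponentially Large Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect secret sharing schemes can be combined into a system with any prescribed nonnegative information decomposition. For $n$ participants, an information ratio of $1.5^{n+o(n)}$ suffices for this. This paper shows that the decompositions of other systems can be exponentially more expensive. Prescribe, up to a common factor, the entropy of the secret and the shared information, in the sense of Bertschinger et al., of every pair of coalitions. For large $n$ there is an attainable prescription, with values in a fixed finite set, that forces an information ratio of at least $1.7^n$. The bound holds for arbitrary finite random variables, even if the values are only attained in the limit. The same is true if one prescribes how much each coalition knows about two independent secrets, separately and jointly. As an application, there are access structures whose almost perfect schemes can give ideal shares to a constant number of marked participants, but only if some other share is exponentially large.

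**Keywords:** information decomposition, shared information, secret sharing, information ratio, non-Shannon inequalities

**MSC:** 94A17, 94A62

## 1. Introduction

Williams and Beer (2010) proposed to split the information that variables $X_1,\dots,X_n$ carry about a target $S$ according to which coalitions of the variables have access to it. Rauh (2017) observed that their terms are indexed by the access structures of secret sharing. By combining perfect schemes, he built systems in which these terms take any prescribed nonnegative values. He also pointed out that not every system is such a combination, and that following the secret sharing intuition produces negative terms. How far from a combination of perfect schemes can a system be?

Secret sharing has its own way to measure this: the *information ratio*, which is the largest entropy of a share $X_i$ divided by the entropy of the secret $S$. Suppose that we are told who knows how much, and we are asked to build a system that fits the description. If the description comes from a combination of perfect schemes, then the ratio $1.5^{n+o(n)}$ of Applebaum and Nir (2021) is enough. The same holds for any system if only the mutual informations $I(S;X_A)$ have to be matched (Proposition 1).

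Theorem 2 shows that a slightly finer description can force a ratio of $1.7^n$. It suffices to prescribe the shared information $\widetilde{SI}$ of Bertschinger et al. (2014) for all pairs of coalitions. It also suffices to prescribe ordinary Shannon information about two secrets instead of one. Thus some attainable descriptions of "who knows what" are exponentially more expensive than every access structure. The cost comes from a particular kind of negative partial information, which forces noise into the shares.

Theorem 3 transfers the bound to access structures with a single secret, under a side condition. In these structures, a constant number of marked participants can have shares of the same size as the secret in an almost perfect scheme, but then another share is exponentially large. In one family, polynomial shares suffice as soon as the marked participants may store a constant factor more.

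Recent work on negative partial information has concentrated on inconsistencies between axioms (Matthias et al. 2025; Lyu, Clark and Raviv 2026). Schemes with prescribed mutual informations about one secret were studied by Farràs et al. (2017). For general perfect schemes, Csirmaz (1997) proved the lower bound $\Omega(n/\log n)$ and showed that Shannon inequalities cannot give more than a linear bound. Williamson (2026) reached that order. A linear trade-off between ideal shares and one large share follows from Metcalf-Burton (2008).

Exponential bounds are known for linear schemes (Pitassi and Robere 2018) and for evolving schemes (Mazor 2023). Chen (2026) forces very large entropies by imposing independence and functional dependence directly on the variables. Here the schemes may be nonlinear, and in Theorem 2 all requirements concern knowledge of the secret. No new bound is claimed for access structures without the side condition.

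Section 2 defines the information ratio of a description. Section 3 proves an inequality between shared information and the entropy of the shares. Section 4 contains the main construction, and Section 5 the application to access structures. Section 6 discusses the results. A combinatorial construction is deferred to the appendix.

## 2. Profiles and their information ratio

All random variables take finitely many values, and entropies are in bits. A *system* consists of a secret $S$ with $H(S)>0$ and shares $X=(X_1,\dots,X_n)$. A *coalition* is a set $A\subseteq[n]$, and $X_A=(X_i)_{i\in A}$.

Let $U(S;Y,Z)$ be the minimum of $I(S;Y,Z)$ over all joint distributions with the given marginals on $(S,Y)$ and $(S,Z)$. The shared information of Bertschinger et al. (2014) is

$$\widetilde{SI}(S;Y,Z)=I(S;Y)+I(S;Z)-U(S;Y,Z).$$

We write $U(A,B)$ and $\widetilde{SI}(A,B)$ when $Y=X_A$ and $Z=X_B$. Note that $\widetilde{SI}(A,A)=I(S;X_A)$.

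**Definition 1.** The *shared information profile* of a system consists of $H(S)$ and the numbers $\widetilde{SI}(A,B)$ for all $A,B\subseteq[n]$. If $S=(S_1,S_2)$, the *two-secret profile* consists of the numbers $H(S_1|X_A)$, $H(S_2|X_A)$ and $H(S|X_A)$ for all $A\subseteq[n]$.

A sequence of systems *realizes* a profile if their profiles converge to it, after each profile has been divided by its own $H(S)$. The *information ratio* of a profile is the infimum of $\liminf\max_i H(X_i)/H(S)$ over all sequences that realize it.

The distribution of the secret may vary along the sequence. A lower bound therefore also covers long secrets and amortization over many secrets.

Call two variables *equivalent* if each of their two channels from $S$ is a garbling of the other. Both profiles depend only on the distribution of $S$ and the equivalence classes of the $X_A$. For $U$ this holds because a garbling can be applied to an optimal joint distribution.

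An *access structure* is a family of nonempty coalitions that is closed under taking supersets. Its members are called *authorized*. Ito, Saito and Nishizeki (1987) showed how to share a bit so that authorized coalitions recover it, while the distribution of the shares of any other coalition does not depend on it. Each participant receives at most one bit per minimal authorized set. Suppose that several bits, possibly dependent, are shared in this way with independent randomness. Then $X_A$ is equivalent to the tuple of bits for which $A$ is authorized.

Applebaum and Nir (2021) proved that every access structure has such a *perfect* scheme for one bit with shares of $1.5^{n+o(n)}$ bits.

**Proposition 1.** *The shared information profile of a combination of perfect schemes, in the sense of Rauh (2017), has information ratio at most $1.5^{n+o(n)}$. For an arbitrary system, the numbers $H(S)$ and $I(S;X_A)$ can be realized with the same ratio.*

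*Proof.* Consider a combination with independent secrets $S_i$ and access structures $\mathcal A_i$. By Rauh (2017, Proposition 2), $\widetilde{SI}(A,B)$ is the sum of $H(S_i)$ over all $i$ with $A,B\in\mathcal A_i$. Share $\lfloor mH(S_i)\rfloor$ uniform bits according to $\mathcal A_i$, and let $m\to\infty$.

For the second statement, write $I(S;X_A)=\int_0^{H(S)}\mathbf 1[I(S;X_A)>t]\,dt$. The level sets form finitely many access structures, possibly including the empty one, and the same construction applies. ∎

## 3. Shared information and the entropy of the shares

**Definition 2.** For coalitions with $A\subseteq C$ and $B\subseteq C\cap D$, the *excess* is

$$\delta(A,B,C,D)=U(A,B)-\widetilde{SI}(C,D).$$

If $S=(S_1,S_2)$, also let

$$\delta'(A,B,C,D)=I(S_1;X_B)+I(S;X_A|S_1)-I(S_2;X_C)-I(S;X_D|S_2).$$

A positive excess means that $C$ and $D$ cannot both hold the same sample of the knowledge of $A$:

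**Lemma 1.** *Let $Z$ be jointly distributed with the system, and suppose that $(S,Z)$ has the distribution of $(S,X_A)$. Then*

$$\delta\le I(S;Z|X_C)+I(S;Z|X_D).$$

*Moreover, $\delta'\le\delta$ if $S=(S_1,S_2)$.*

*Proof.* The variable $T=(Z,X_B)$ is a function of each of $C'=(Z,X_C)$ and $D'=(Z,X_D)$. Keep the distributions of $(S,C')$ and $(S,D')$, and make $C'$ and $D'$ conditionally independent given $(S,T)$. Under this distribution,

$$U(C,D)\le I(S;C',D')\le I(S;T)+I(S;C'|T)+I(S;D'|T)=I(S;C')+I(S;D')-I(S;T).$$

Since $I(S;T)\ge U(A,B)$, the first claim follows.

The chain rule, applied to any joint distribution with the given marginals, shows that

$$U(A,B)\ge I(S_1;X_B)+I(S;X_A|S_1),\qquad U(C,D)\ge I(S_2;X_D)+I(S;X_C|S_2).$$

The second inequality is equivalent to $\widetilde{SI}(C,D)\le I(S_2;X_C)+I(S;X_D|S_2)$. Together they give $\delta'\le\delta$. ∎

Conversely, a profile can force two coalitions to hold the same sample. If $I(S;Y|Y')=I(S;Y'|Y)=0$, then $Y$ and $Y'$ induce the same posterior on $S$, and this posterior is a common function of both. This is the double Markov lemma (Csiszár and Körner 2011), which Kaced and Romashchenko (2013) used for conditional information inequalities. We need a version that tolerates errors. Its proof iterates the copying argument of Zhang and Yeung (1998), in the spirit of Matúš (2007a).

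**Lemma 2.** *Let $S,Y,Y'$ be functions of a random variable $\Omega$, with $I(S;Y|Y')\le\varepsilon$ and $I(S;Y'|Y)\le\varepsilon$. For every integer $L\ge1$ there is a variable $Z$, jointly distributed with $\Omega$, such that $(S,Z)$ has the distribution of $(S,Y')$ and*

$$\max\{I(Z;\Omega|Y),\,I(Z;\Omega|Y')\}\le H(Y')/L+L\varepsilon.$$

*Proof.* Construct $Z_0,\dots,Z_L$ that form a Markov chain conditionally on $S$, where $(S,Z_t,Z_{t+1})$ is distributed as $(S,Y',Y)$ for even $t$ and as $(S,Y,Y')$ for odd $t$. For $t<r$, the Markov property gives

$$I(S;Z_t|Z_{t+1},\dots,Z_r)\le H(Z_t|Z_{t+1})-H(Z_t|S,Z_{t+1})\le\varepsilon.$$

Summing over $t$ shows that $I(S;Z_0|Z_r)\le L\varepsilon$ for all $r$.

The Markov property also gives $I(Z_0;Z_{t+1}|S,Z_t)=0$. Hence

$$I(Z_0;Z_t|S,Z_{t+1})=I(Z_0;Z_t|S)-I(Z_0;Z_{t+1}|S).$$

These $L$ differences sum to at most $H(Y')$. Fix $t$ for which the difference is at most $H(Y')/L$. Then, for both $r=t$ and $r=t+1$,

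$$I(Z_0;S,Z_t,Z_{t+1}|Z_r)\le H(Y')/L+L\varepsilon.$$

Identify $Z_t,Z_{t+1}$ with $Y,Y'$ in the appropriate order. Generate $Z$ from $(S,Y,Y')$ according to the conditional distribution of $Z_0$, using fresh randomness. ∎

**Definition 3.** A *wire* is a family of coalitions in which any two members are joined by a sequence of members, each of which contains or is contained in the next.

A *network of size $N$* consists of wires $\mathcal W_1,\dots,\mathcal W_N$ and coalitions $A_j\in\mathcal W_j$, $B_j$, $C_j=A_j\cup B_j$ and $D_j\supseteq B_j$, for $j\in[N]$, such that the sets

$$y(G)=\{i: G\text{ contains a member of }\mathcal W_i\},\qquad q(G)=\{i:B_i\subseteq G\}$$

take the following values:

| $G$ | member of $\mathcal W_j$ | $B_j$ | $C_j$ | $D_j$ |
|---|---|---|---|---|
| $y(G)$ | $\{j\}$ | $\emptyset$ | $\{j\}$ | $[N]\setminus\{j\}$ |
| $q(G)$ | $\emptyset$ | $\{j\}$ | $\{j\}$ | $\{j\}$ |

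**Example 1.** For $k\ge2$ there is a network of size $2^k$ on $4k+1$ participants. Call them $p$, $x_{t,b}$ and $r_{t,b}$, where $t\in[k]$ and $b\in\{0,1\}$. For $j\in\{0,1\}^k$ let

$$x(j)=\{x_{t,j_t}:t\in[k]\},\qquad B_j=\{r_{t,j_t}:t\in[k]\},\qquad A_j=x(j)\cup\{p\}.$$

The wire $\mathcal W_j$ consists of $A_j$ and the sets $x(j)\cup\{r\}$ and $x(j)\cup\{p,r\}$, where $r$ runs over the $r_{t,b}$ outside $B_j$. Let $D_j$ consist of $B_j$ and all $x_{t,b}$. It contains a member of $\mathcal W_i$ exactly when $B_j\not\subseteq B_i$, that is, when $i\ne j$. The other entries of the table are immediate.

**Theorem 1.** *Suppose that, in a given system, $I(S;X_G)$ is constant on each wire of a network. Then the information ratio of its shared information profile is at least*

$$\frac1{nH(S)}\sum_{j=1}^N\delta(A_j,B_j,C_j,D_j).$$

*If $S=(S_1,S_2)$, the same holds for its two-secret profile, with $\delta'$ in place of $\delta$.*

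*Proof.* Take a sequence of systems that realizes the profile. After passing to a subsequence, we may assume that $H(X)=O(H(S))$, since otherwise there is nothing to prove. Write $a\approx b$ if $a-b=o(H(S))$ along the sequence, and let $\Omega=(S,X)$.

*Step 1: one sample per wire.* We claim that for each $j$ there is a variable $Z_j$ such that $(S,Z_j)$ has the distribution of $(S,X_{A_j})$ and

$$I(Z_j;\Omega|X_G)\approx0\qquad\text{for all }G\in\mathcal W_j.\tag{1}$$

List the members of $\mathcal W_j$, with repetitions, as $G_1,\dots,G_m=A_j$, so that consecutive sets are comparable. We construct $T_1,\dots,T_m$ such that $(S,T_k)$ is distributed as $(S,X_{G_k})$ and $I(T_k;\Omega|X_{G_i})\approx0$ for all $i\le k$. Start with $T_1=X_{G_1}$.

Given $T_k$, let $G$ be the larger of $G_k$ and $G_{k+1}$. Then

$$I(S;T_k,X_{G_{k+1}})\le I(S;X_G)+I(T_k;\Omega|X_{G_k})\approx I(S;X_G).$$

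By assumption, $I(S;T_k)\approx I(S;X_G)\approx I(S;X_{G_{k+1}})$. So Lemma 2 applies to $(\Omega,T_k)$, with $Y=T_k$, $Y'=X_{G_{k+1}}$ and $\varepsilon\approx0$. Let $L$ tend to infinity sufficiently slowly. The resulting variable $T_{k+1}$ has the required joint distribution with $S$, and

$$I(T_{k+1};\Omega|T_k)\approx0,\qquad I(T_{k+1};\Omega|X_{G_{k+1}})\approx0.$$

For $i\le k$, since $X_{G_i}$ is a function of $\Omega$,

$$I(T_{k+1};\Omega|X_{G_i})\le I(T_k;\Omega|X_{G_i})+I(T_{k+1};\Omega|T_k)\approx0.$$

This completes the induction, and $Z_j=T_m$ satisfies (1).

*Step 2: the samples add up.* Generate $Z_1,\dots,Z_N$ independently given $\Omega$. The left side of (1) can only decrease when $G$ is enlarged. Therefore, for any coalition $G$ and any $J\subseteq y(G)$,

$$I(Z_J;\Omega|X_G)\le\sum_{i\in J}I(Z_i;\Omega|X_G)\approx0.\tag{2}$$

Taking $G=[n]$ gives $I(Z_1,\dots,Z_N;\Omega)\le H(X)+o(H(S))$. On the other hand,

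$$\begin{aligned}
I(Z_j;\Omega|Z_{<j})&\ge I(Z_j;\Omega|Z_{<j},X_{D_j})\\
&=I(Z_{\le j};\Omega|X_{D_j})-I(Z_{<j};\Omega|X_{D_j})\\
&\ge I(S;Z_j|X_{D_j})-o(H(S))\\
&\ge\delta(A_j,B_j,C_j,D_j)-o(H(S)).
\end{aligned}$$

The third line uses (2) for $D_j$. The last line uses Lemma 1 and (2) for $C_j$. Sum over $j$, and use $H(X)\le n\max_iH(X_i)$.

Finally, $\delta$ is a linear function of the shared information profile, and $\delta'\le\delta$ is a linear function of the two-secret profile. Dividing by $H(S)$ and passing to the limit gives both claims. ∎

## 4. An exponential lower bound

The following improvement of Example 1 is proved in the appendix.

**Lemma 3.** *For large $n$ there is a network of size at least $2^{0.77n}/n^{O(1)}$ on $n$ participants.*

It remains to find a system with a small secret in which every excess is bounded away from zero.

**Theorem 2.** *There is a finite set $F\subset\mathbb R$ such that for every sufficiently large $n$ there is a system with $n$ participants and the following properties.*

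1. *The secret is a pair of independent uniform bits, and each share has at most $6\cdot2^n$ bits.*
2. *All entries of the shared information profile and of the two-secret profile lie in $F$.*
3. *Each of the two profiles has information ratio at least $1.7^n$.*

*Proof.* Take a network of size $N\ge3$. Bits take the values $\pm1$.

*The samples.* Let $a=1/4$, and let $\alpha,\beta,\gamma$ be bits with distribution

$$P(\alpha,\beta,\gamma)=\tfrac18\big(1+a\alpha+a^2\beta+a^3\gamma+a\,\alpha\beta+a\,\beta\gamma+a^4\alpha\gamma\big).$$

The six nonconstant coefficients sum to less than one, so this is a probability distribution. Each coefficient is the expectation of its monomial. Uncorrelated bits are independent, and so

$$\alpha\perp\gamma,\qquad\alpha\perp\alpha\beta,\qquad\beta\perp\beta\gamma.\tag{3}$$

Given $\alpha$, draw $N$ pairs $(\beta_j,\gamma_j)$ independently from $P(\beta,\gamma|\alpha)$. Let $S_1,S_2$ be uniform bits, independent of each other and of all these variables. Put

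$$V=S_1S_2\alpha,\qquad Q_j=(V,S_2\beta_j),\qquad Y_j=(V,S_2\gamma_j).$$

*The shares.* Assign to each coalition $G$ a *kind* $\kappa(G)$ according to the first two columns of the table.

| kind | condition on $y=y(G)$ and $q=q(G)$ | $X_G$ is equivalent to |
|---|---|---|
| $\mathsf 0$ | $y=q=\emptyset$ | a constant |
| $\mathsf Y$ | $y=\{j\}$, $q=\emptyset$ | $Y_1$ |
| $\mathsf Q$ | $y=\emptyset$, $q=\{j\}$ | $Q_1$ |
| $\mathsf{YQ}$ | $y=q=\{j\}$ | $(Y_1,Q_1)$ |
| $\mathsf W$ | $y$ has at least two elements, $q=\emptyset$ | $(V,S_2)$ |
| $\mathsf{WQ}$ | $y\ne\emptyset$, $q=\{j\}$, $j\notin y$ | $(Q_1,S_2)$ |
| $\mathsf S$ | all other cases | $S$ |

The map $\kappa$ is monotone for the order generated by

$$\mathsf 0<\mathsf Y,\mathsf Q<\mathsf{YQ}<\mathsf S,\qquad\mathsf Y<\mathsf W<\mathsf{WQ}<\mathsf S,\qquad\mathsf Q<\mathsf{WQ}.\tag{4}$$

Using independent copies of the scheme of Ito, Saito and Nishizeki, share:

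- each $Y_j$ with the access structure $\{G:j\in y(G)\}$;
- each $Q_j$ with the access structure $\{G:j\in q(G)\}$;
- $S_2$ with the access structure $\{G:\kappa(G)\ge\mathsf W\}$;
- $S_1$ with the access structure $\{G:\kappa(G)=\mathsf S\}$.

Different wires have no member in common, and the $B_j$ are distinct. So each of the four items involves at most $2^n$ minimal authorized sets in total. This proves the first claim.

We verify the third column of the table. It is immediate except for $\mathsf W$ and $\mathsf{WQ}$. A coalition of one of these kinds knows $V$ and $S_2$, so its variables $Y_i$ only add the bits $\gamma_i$ with $i\in y$. Since $\alpha\perp\gamma$, this tuple of bits is independent of $(S,\alpha)$, and also of $(S,\alpha,\beta_j)$ when $j\notin y$. It can therefore be simulated. Hence every entry of the two profiles depends only on the kinds of the coalitions involved. This proves the second claim.

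*The excess.* Let $\eta(x)$ be one minus the entropy of a bit with mean $x$. Note that $V$ is uniform and independent of $(S_2,\alpha,\beta_1,\gamma_1)$. Dropping the index $1$ and using (3), we obtain

$$\begin{aligned}
I(S_1;X_{B_j})&=I(S_2\alpha;S_2\beta)=\eta(a),\\
I(S;X_{A_j}|S_1)&=I(S_2;S_2\alpha,S_2\gamma)=1+H(\alpha\gamma)-H(\alpha)-H(\gamma)=\eta(a)+\eta(a^3)-\eta(a^4),\\
I(S_2;X_{C_j})&=I(S_2;S_2\beta,\beta\gamma)=\eta(a^2),\\
I(S;X_{D_j}|S_2)&=1-H(\alpha|\beta)=1-H(\alpha)-H(\alpha\beta)+H(\beta)=2\eta(a)-\eta(a^2).
\end{aligned}$$

Thus, for every $j$,

$$\delta(A_j,B_j,C_j,D_j)\ge\delta'(A_j,B_j,C_j,D_j)=\eta(a^3)-\eta(a^4)=:\Delta>0.$$

All members of the wires have kind $\mathsf Y$, so Theorem 1 applies. Both information ratios are at least $N\Delta/(2n)$. The third claim follows from Lemma 3, because $2^{0.77}>1.705$. ∎

**Remark 1.** The excess is negative partial information. Consider any decomposition on the partial information lattice that agrees with $\widetilde{SI}$ on pairs of coalitions, and index its terms $I_\partial$ by access structures $\mathcal A$. Then $U(A,B)$ sums the terms with $A\in\mathcal A$ or $B\in\mathcal A$, while $\widetilde{SI}(C,D)$ sums those with $C,D\in\mathcal A$. Hence

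$$\delta=\big(I(S;X_A)-\widetilde{SI}(A,D)\big)-\sum_{\mathcal A:\ C,D\in\mathcal A,\ A,B\notin\mathcal A}I_\partial(\mathcal A).$$

In the construction the first bracket vanishes, because $Y_j$ is a garbling of $(V,S_2)$. So the sum is at most $-\Delta$.

**Remark 2.** Shannon inequalities in $S_1,S_2,X_1,\dots,X_n$ cannot prove a bound above $n$ for any two-secret profile. As in Csirmaz (1997), for $G\subseteq[n]$ and $J\subseteq\{1,2\}$ put

$$r(G,J)=H(S_J|X_G)+H(S)\sum_{t=1}^{|G|}(n+1-t).$$

Adding a participant $i\notin G$ increases $r$ by $(n-|G|)H(S)-I(S_J;X_i|X_G)$. Adding a secret increases it by a conditional entropy. Both increments are nonnegative and do not increase when $G$ or $J$ grows. So $r$ is a polymatroid with the given profile and with ratio $n$.

## 5. Access structures with a few ideal participants

An *almost perfect scheme* for an access structure $\mathcal A$ is a sequence of systems in which $H(S|X_G)/H(S)$ tends to $0$ for $G\in\mathcal A$ and to $1$ otherwise (cf. Kaced 2011; Csirmaz 2021). The *ratio* of participant $i$ is $\limsup H(X_i)/H(S)$, and $i$ is *ideal* if this ratio is at most one. A perfect scheme is the special case of a constant sequence.

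Limits of entropy functions are called *almost entropic*, and they form a convex cone. Write $f(J|R)=f(J\cup R)-f(R)$. We use the following consequence of Matúš (2007b, Theorem 2); see Matúš and Csirmaz (2016, Section 2.4). If $f$ is almost entropic and $f(L)\ge1$, then $f$ remains almost entropic when a new element $e$ is *added on $L$* by

$$f(R\cup\{e\})=\min\{f(R)+1,\ f(R\cup L)\}.\tag{5}$$

**Theorem 3.** *There is a constant $c$ such that for every sufficiently large $n$ there is an access structure on $n$ participants, $c$ of them marked, with the following properties.*

1. *It has an almost perfect scheme in which the marked participants are ideal and all ratios are $O(2^n)$.*
2. *In every almost perfect scheme in which the marked participants are ideal, some participant has ratio at least $1.7^n$.*

*For $n=4k+1+c$ with $k\ge2$, there is also an access structure that satisfies both statements with $\Omega(2^k/k)$ in place of $1.7^n$, and that has a perfect scheme for one bit with shares of polynomial size, in which the marked participants receive at most $2^c$ bits.*

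*Proof.* Apply the construction of Theorem 2 to a network on the unmarked participants. Below, $G$ denotes a set of unmarked participants.

*Step 1: integer values.* For each kind $\kappa\ne\mathsf 0$, take three new independent biased bits and share them with the access structure $\{G:\kappa(G)\ge\kappa\}$. Append the first to $S_1$, the second to $S_2$ and the third to both. For a coalition of kind at least $\kappa$, they increase the triple

$$\big(I(S_1;X_G),\ I(S_2;X_G),\ I(S;X_G)\big)$$

by their entropies times $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$, respectively. These vectors are linearly independent. Going upwards through the order (4), we can therefore choose the entropies so that the triple of every kind is rational. We choose them so small that $H(S)\le3$ and $\delta'\ge\Delta/2$. These choices do not depend on the network. By Theorem 1, the new two-secret profile has information ratio at least $N\Delta/(6n)$.

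Coalitions of kind $\mathsf S$ know the whole secret, so $H(S_1)$, $H(S_2)$ and $H(S)$ are rational too. Let $f$ be the entropy function multiplied by a common denominator, with elements $s_1,s_2$ standing for the secrets. For $J\subseteq\{s_1,s_2\}$, the value $f(J|G)$ is an integer that depends only on $J$ and $\kappa(G)$.

*Step 2: the access structure.* For $i=1,2$, successively add $f(s_i)$ elements on $\{s_i\}$, and call this set $P_i$. Iterating (5) shows that replacing $s_i$ by $P_i$ does not change the values of $f$. Let $P=P_1\cup P_2$. Next add an independent element $0$ with $f(0)=1$, which will be the new secret. Finally, for each $e\in P$, add an element $\bar e$ on $\{0,e\}$.

The marked participants are the elements $e$ and $\bar e$. Their number $c=2|P|$ is a constant. By induction with (5), for every set $J$ consisting of added elements and of $s_1,s_2$, the value $f(J|G)$ is an integer that depends only on $J$ and $\kappa(G)$. In particular, $f(0|R)\in\{0,1\}$ for every set $R$ of participants. Let

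$$\mathcal A=\{R:f(0|R)=0\}.$$

Since $f$ is almost entropic, the first statement follows.

Let $R$ be a set of participants containing no barred element, and let $e\in P$. Then $R\notin\mathcal A$. By (5), $f(\bar e|R)=1$ and $f(\bar e|R,0)=f(e|R)$. Hence $f(0|R,\bar e)=f(e|R)$, that is,

$$R\cup\{\bar e\}\in\mathcal A\iff f(e|R)=0.\tag{6}$$

In particular, $\{e,\bar e\}$ is authorized and $\{\bar e\}$ is not.

*Step 3: recovering the profile.* Take an almost perfect scheme for $\mathcal A$ in which the marked participants are ideal. We may assume that all ratios are finite. Along a subsequence, the entropy functions divided by the entropy of the secret converge to a polymatroid $g$.

Suppose that adding a marked participant $z$ makes an unauthorized set $R'$ authorized. Then $g(z|R')-g(z|R',0)=1$. Since $g(z)\le1$,

$$g(z|R')=1,\qquad g(z|R',0)=0.\tag{7}$$

We claim that $g(e|R)=f(e|R)$ for $R$ and $e$ as in (6).

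- Suppose $f(e|R)=1$. Apply (7) to $z=e$ and $R'=R\cup\{\bar e\}$. This gives $1\ge g(e|R)\ge g(e|R,\bar e)=1$.
- Suppose $f(e|R)=0$. Then (7) gives $g(\bar e|R,0)=0$ and $g(e|\bar e,0)=0$, so $g(e|R,0)=0$. Since $R\cup\{e\}$ is unauthorized, $g(e|R)=g(e|R,0)=0$.

By the chain rule, $g(J|G)=f(J|G)$ for all $J\subseteq P$. So the unmarked shares, with $X_{P_1}$ and $X_{P_2}$ as the two secrets, realize the profile of Step 1. Since $g(P)\ge1$, some unmarked participant has ratio at least $N\Delta/(6n)$. Lemma 3 and Example 1 give the two stated lower bounds.

*Step 4: the polynomial scheme.* Use the network of Example 1. For a set $J$ of marked participants, $G\cup J$ is authorized exactly when $\kappa(G)$ lies in a certain set $K_J$ of kinds. This set is closed upwards, because every relation in (4) occurs between nested coalitions. Indeed, if $x$ denotes the set of all $x_{t,b}$ and $r\in B_j\setminus B_i$, then

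$$\emptyset\subset A_j,B_j\subset C_j,\qquad x(i)\cup\{r\}\subset x\cup\{r\}\subset D_j,\qquad B_j\subset D_j,$$

and the set of all unmarked participants has kind $\mathsf S$.

Each condition $\kappa(G)\ge\kappa$ is a monotone combination of the five conditions

$$y\ne\emptyset,\qquad q\ne\emptyset,\qquad y\cap q\ne\emptyset,\qquad|y\cup q|\ge2,\qquad|q|\ge2.$$

These have monotone formulas of polynomial size. To see this, note that each of $i\in y$, $i\in q$ and $i\ne i'$ is a disjunction of at most $k+1$ conjunctions of conditions on single coordinates. Existential quantifiers over $i$ and $i'$ can therefore be evaluated coordinate by coordinate.

Taking the disjunction over all $J$ gives a monotone formula of polynomial size for $\mathcal A$, in which each marked participant occurs at most $2^c$ times. The perfect scheme of Benaloh and Leichter (1988) gives each participant one bit per occurrence. ∎

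## 6. Discussion

In the system of Theorem 2, the secret has two bits, and the coalitions have only seven different states of knowledge. All $N$ wires are in the same state. Nevertheless, the way in which these states are arranged forces every realization to contain $N$ different samples. An information decomposition is meant to describe only the information about the target, but it also constrains how much other information the sources must carry.

The negativity responsible for this is different from that in Rauh's XOR example. That example is linear. In a linear system, the knowledge of a coalition is a subspace, $U$ measures a sum of subspaces, and $\widetilde{SI}$ measures an intersection. A coalition that knows as much as $A$ and as much as $B$ then knows their sum, so the excess cannot be positive when $D$ knows as much as $A$. General channels need not have a least upper bound (Bertschinger and Rauh 2014), and the construction exploits this. Hence linear examples of higher order redundancy, however many are added to the perfect schemes, do not suffice as model systems for $\widetilde{SI}$.

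The results have several limits. The lower bounds let the error tend to zero for fixed $n$, and they say nothing about a fixed error as $n$ grows. The existence statement in Theorem 3 is proved for almost perfect schemes. I do not claim that a perfect scheme attains ratio exactly one for the marked participants; see Kapre (2026) for recent work on passing from almost entropic functions to perfect schemes. No attempt was made to keep $c$ small. Finally, I do not know whether the base $1.7$ can be replaced by $2-o(1)$.

## Appendix. A large network

*Proof of Lemma 3.* Let $M=[m]$ and $k=\lfloor0.385m\rfloor$, and put

$$N=\Big\lfloor\min\Big\{\binom m{2k},\ \frac1{4m}\binom{2k}k\Big\}\Big\rfloor.$$

The binary entropy of $0.77$ exceeds $0.77$, so $N\ge2^{0.77m}/m^{O(1)}$.

*Labels.* Choose distinct sets $d_1,\dots,d_N\subseteq M$ of size $2k$, and give $d_j$ the label $j$. Give each $k$-subset $e$ of $M$ an independent uniform label $i\in[N]$, and erase this label if $e\subseteq d_i$.

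For $i\ne j$, half of the $k$-subsets of $d_j$ contain a fixed element of $d_j\setminus d_i$, so they are not contained in $d_i$. The probability that none of them receives the label $i$ is at most $\exp(-2m)$. There are fewer than $4^m$ pairs $(i,j)$. Hence we can fix the labels so that, for every $j$,

$$\text{the labels of the $k$-subsets of }d_j\text{ are exactly }[N]\setminus\{j\}.\tag{8}$$

*Nodes.* Let $\pi$ be a permutation of the subsets of $M$ that permutes the sets of each label cyclically and fixes the unlabelled sets. By the theorem of Beneš (1965), any permutation of the subsets of $M$ is a product of $T=2m-1$ permutations, each of which changes every set by at most one element. Thus we have sequences $x=x^0,x^1,\dots,x^T=\pi(x)$ in which consecutive sets differ by at most one element, and $x\mapsto x^t$ is a bijection for each $t$.

Take two disjoint sets $R_0,R_1$ of $O(\log m)$ new participants. Encode the polynomially many triples $(t,|z|,\sum_{i\in z}i)$, where $0\le t\le T$ and $z\subseteq M$, by distinct nonempty subsets $\tau(t,z)\subseteq R_{t\bmod2}$, all of the same size. For a labelled set $x$, define the *nodes*

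$$G(x,t)=x^t\cup\tau(t,x^t),\qquad 0\le t\le T,$$

and give them the label of $x$. The *successor* of $G(x,t)$ is $G(x,t+1)$ if $t<T$, and $G(\pi(x),0)$ if $t=T$.

The union of a node and its successor contains no third node. To see this, note that $T$ is odd, so one of the two codes lies in $R_0$ and the other in $R_1$. A node contained in the union must have one of these two codes. It then has the same $t$ as one of the two nodes, and its part in $M$ has the same size and the same sum. The union has at most one element of $M$ more than that node. So the size and the sum determine the part in $M$, and together with $t$ this determines $x$.

*The network.* Add two more participants $p$ and $p'$. The wire $\mathcal W_j$ consists of:

- the nodes with label $j$;
- the union of each such node with its successor;
- the sets $e\cup\{p\}$ and $G(e,0)\cup\{p\}$, for the $k$-sets $e$ with label $j$.

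This is a wire because $\pi$ is cyclic on the sets with label $j$. Put

$$A_j=G(d_j,0),\qquad B_j=d_j\cup\{p'\},\qquad D_j=d_j\cup\{p,p'\}.$$

We check the table of Definition 3. Every member of $\mathcal W_i$ contains a node with label $i$ or a set $e\cup\{p\}$ where $e$ has label $i$. A member of $\mathcal W_j$ contains no node with another label, by the observation above. If it contains $p$, then its part in $M$ is a $k$-set with label $j$. So $y=\{j\}$ on $\mathcal W_j$.

No member of a wire contains $p'$. This gives $q=\emptyset$ on the wires, and $y(C_j)=y(A_j)=\{j\}$. The coalitions $B_j$, $C_j$ and $D_j$ contain $p'$ and meet $M$ in $d_j$, so they have $q=\{j\}$. Finally, $B_j$ and $D_j$ contain no node. Hence $y(B_j)=\emptyset$, and $y(D_j)=[N]\setminus\{j\}$ by (8).

The construction uses $m+O(\log m)$ participants. Choose $m$ as large as $n$ allows, and leave the remaining participants unused. ∎
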